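\documentclass{amsart}

\usepackage{times,url}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[utf8]{inputenc}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\U}{\mathbin{\mathtt U}}
\newcommand{\lu}{\mathbin{\mathtt u}}
\newcommand{\F}{\mathtt F}
\newcommand{\G}{\mathtt G}
\newcommand{\tp}{\operatorname{tp}}

\title[The number of infinitary rules]{The Number of Infinitary Rules for Linear Time Logics with Time Flow $\omega^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Temporal logics with an until operator are not compact over ordinals, so their strongly complete calculi contain infinitary rules. We determine how many rules are needed when the time flow is $\omega^n$ and the language has the Boolean connectives and any selection of the jump operators $[\omega^i]$ and until operators $\mathtt U_j$. Rules are counted as schemata, all valid formulas and modus ponens are granted, and both theories and rules may contain infinitely many variables. The answer is always $0$, $1$, $\aleph_0$, $\aleph_1$ or the dominating number $\mathfrak d$, and all five cases occur over $\omega^2$. The logic of Marinković, Ognjanović, Doder and Perović needs one rule. Without the global until it needs $\aleph_0$ rules, and without the $\omega$-jump it needs $\aleph_1$. Its fragment with only the $\omega$-jump and the local until needs exactly $\mathfrak d$ rules. Whether $\aleph_1$ rules suffice for this decidable logic is therefore independent of ZFC.

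\textbf{Keywords}: Temporal logic, Infinitary rules, Strong completeness, Dominating number
\end{abstract}

\maketitle

\section{Introduction}

In \cite{MODP}, B. Marinković, Z. Ognjanović, D. Doder and A. Perović described zero-time transitions in a propositional logic over the ordinal $\omega^2$. To the next operator $[1]$ and the until operator $\mathtt U$ they added a jump $[\omega]$ to the next limit ordinal, and a local until $\mathtt u$ that looks only at the instants before that limit. Since the logic is not compact, they proposed a calculus with two infinitary rules, one for each until. They also suggested an extension to $\omega^n$, with jumps $[1],[\omega],\dots,[\omega^{n-1}]$ and untils $\mathtt U_1,\dots,\mathtt U_n$.

We ask how many infinitary rules are really needed, and how this number depends on the operators. For a set $O$ of these operators, let $\rho(O)$ be the least number of rule schemata that, together with the valid formulas and modus ponens, form a sound and strongly complete calculus for the language $L(O)$. A schema is any set of premises with a conclusion, and it stands for all of its substitution instances. It need not be effectively given. Both schemata and theories may use all of the countably many propositional variables.

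If $O$ contains no until, then $\rho(O)=0$. Otherwise, let $\mathtt U_d$ be the until in $O$ with the longest range, namely $\omega^d$. Only two properties of $O$ turn out to matter:
\begin{itemize}
\item $O$ has a \emph{gap} if some jump $[\omega^i]$ with $i<d$ is missing. Then the until sees instants that the jumps cannot name;
\item $O$ has a \emph{long jump} if some jump $[\omega^i]$ with $i\geqslant d$ is present. Then the jumps name instants that the until cannot see.
\end{itemize}
Our main result, Theorem \ref{main}, says that $\rho(O)$ is $1$ if $O$ has neither, $\aleph_0$ if it has only a long jump, $\aleph_1$ if it has only a gap, and $\mathfrak d$ if it has both. Here $\mathfrak d$ is the least size of a family of functions $\omega\to\omega$ such that every function $\omega\to\omega$ is pointwise below a member of the family. For the sixteen fragments of the logic of \cite{MODP} the values are as follows:
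$$
\begin{array}{l|cccc}
 & \text{no until} & \mathtt u & \mathtt U & \mathtt u,\mathtt U\\ \hline
\text{no jump} & 0 & \aleph_1 & \aleph_1 & \aleph_1\\
{[1]} & 0 & 1 & \aleph_1 & \aleph_1\\
{[\omega]} & 0 & \mathfrak d & \aleph_1 & \aleph_1\\
{[1],[\omega]} & 0 & \aleph_0 & 1 & 1
\end{array}
$$
Thus the $\omega$-jump, which was introduced for modelling purposes, is also what makes a countable calculus possible for next and until over $\omega^2$.

The upper bound $1$ for the full language does not follow from the two rules stated in the arXiv version of \cite{MODP}. We show in Section \ref{original} that those rules are not strongly complete. Theorem \ref{countable} supplies a replacement.

\subsection{Related work}

The languages considered here are fragments of the logic $\mathrm{LTL}(\omega^n)$ of S. Demri and D. Nowak \cite{DN07}, who proved its decidability; see also \cite{DR10}. An infinitary completeness theorem over $\omega$ goes back to G. Sundholm \cite{Sun77}, and the entry for $[1],\mathtt u$ in the table is a routine variant of it. General completeness methods for calculi with countably many rule instances are given in \cite{BCL18,Gol93,Seg94}. Our upper bound $\aleph_0$ is of this familiar kind and uses the canonical model of \cite{MODP}. We are not aware of earlier work that determines the number of rules for transfinite time, or of a previously studied logic for which this number was shown to be a cardinal characteristic of the continuum.

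Several tools are borrowed. The proof of Theorem \ref{uncountable} follows the pattern of the results of A. Kechris, A. Louveau and W. H. Woodin \cite{KLW87} on $\sigma$-ideals of compact sets without Borel bases. Theorem \ref{atmostd} rests on the fact, due to F. van Engelen and D. Fremlin, that the compact subsets of a coanalytic set have cofinality at most $\mathfrak d$ (see \cite{Fre91}); we include the short argument. Lemma \ref{stutter} is an ordinal version of stutter invariance \cite{Lam83}. For descriptive set theory we refer to \cite{Kec95}, and for $\mathfrak d$ to \cite{Bla10}.

\section{Syntax and semantics}

Fix an integer $n\geqslant1$. The \emph{jumps} are the unary operators $[\omega^i]$, $0\leqslant i<n$, and the \emph{untils} are the binary operators $\mathtt U_j$, $1\leqslant j\leqslant n$. We call $i$ and $j$ their \emph{levels}. Throughout, $O$ is a set of such operators. Formulas of $L(O)$ are built from $Var=\{p_a\mid a\in\omega\}$ using $\lnot$, $\land$ and the members of $O$. A theory is any set of formulas, and a model is a function $\xi:\omega^n\times Var\to\{0,1\}$.

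\begin{definition}
For $t<\omega^n$, the relation $\xi\models_t\phi$ is defined by the usual Boolean clauses and the following ones:
\begin{enumerate}
\item $\xi\models_t p$ iff $\xi(t,p)=1$;
\item $\xi\models_t[\omega^i]\phi$ iff $\xi\models_{t+\omega^i}\phi$;
\item $\xi\models_t\phi\U_j\psi$ iff there is $s\in[t,t+\omega^j)$ such that $\xi\models_s\psi$ and $\xi\models_r\phi$ for all $r\in[t,s)$. \hfill$\square$
\end{enumerate}
\end{definition}

For $n=2$ this is the semantics of \cite{MODP}, with $\mathtt u=\mathtt U_1$ and $\mathtt U=\mathtt U_2$. We write $T\models\phi$ if $\xi\models_tT$ implies $\xi\models_t\phi$ for all $\xi$ and $t$. The formulas true at $t$ in $\xi$ are those true at $0$ in the \emph{tail} $(s,p)\mapsto\xi(t+s,p)$. Hence satisfiability, validity and consequence can all be tested at the instant $0$.

An \emph{$i$-block} is an interval $[\omega^i\alpha,\omega^i(\alpha+1))$. Note that $[t,t+\omega^i)$ is the part of the $i$-block of $t$ from $t$ onwards.

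\begin{definition}
Suppose that $O$ contains an until, and let $d$ be the highest level of an until in $O$. We say that $O$ has a \emph{gap} if $[\omega^i]\notin O$ for some $i<d$, and a \emph{long jump} if $[\omega^i]\in O$ for some $i\geqslant d$. We put $\F\phi=\top\U_d\phi$, $\G\phi=\lnot\F\lnot\phi$ and
$$
D_m(\psi_0,\dots,\psi_m)=\F\psi_0\land\bigwedge_{k<m}\bigl(\lnot\psi_k\U_d(\psi_{k+1}\land\lnot\psi_k)\bigr).
$$
\hfill$\square$
\end{definition}

The formula $D_m(\psi_0,\dots,\psi_m)$ holds at $t$ iff each $\psi_k$ has a first occurrence $t_k$ in $[t,t+\omega^d)$ and $t_0>t_1>\dots>t_m$.

\begin{theorem}\label{compact}
The compactness theorem holds for $L(O)$ iff $O$ contains no until.
\end{theorem}

\begin{proof}
Without untils, the truth of a formula at $0$ depends on finitely many values of $\xi$, so compactness follows from that of $\{0,1\}^{\omega^n\times Var}$. With an until, the theory $\{D_m(p_0,\dots,p_m)\mid m\in\omega\}$ is finitely satisfiable, but a model of it would give an infinite descending sequence of ordinals.
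\end{proof}

\section{Complete axiomatizations}

We first translate the counting of rules into a question about compact sets. We then prove the upper bounds.

\subsection{Axioms and inference rules}

A \emph{rule} is a pair $\Gamma/\phi$, where $\Gamma$ is a theory and $\Gamma\models\phi$. Its \emph{instances} are the pairs $\sigma\Gamma/\sigma\phi$, where $\sigma$ is a substitution of $L(O)$-formulas for variables. Likewise, $\sigma\Gamma$ is called an instance of the theory $\Gamma$.

\begin{definition}
Let $\mathcal R$ be a set of rules. We write $T\vdash_{\mathcal R}\phi$ if $\phi$ belongs to the least set that contains $T$ and all valid formulas, and is closed under modus ponens and all instances of the rules in $\mathcal R$. The set $\mathcal R$ is \emph{strongly complete} if $T\models\phi$ always implies $T\vdash_{\mathcal R}\phi$. The least cardinality of a strongly complete set of rules is denoted by $\rho(O)$. \hfill$\square$
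\end{definition}

Soundness is built into the definition of a rule. Since the language is countable, $\vdash_{\mathcal R}$ is the same as derivability by sequences of countable ordinal length. Adding finitary rules, or necessitation restricted to theorems, does not change it.

\subsection{Basic proof theory}

A \emph{type} is a maximal finitely satisfiable theory. Let $X$ be the set of types, and let $\|T\|$ be the set of types that include $T$. We give $X$ the Stone topology. It is compact and metrizable, its closed sets are the sets $\|T\|$, and the sets $\|\phi\|=\|\{\phi\}\|$ form a base of clopen sets.

Put $\tp(\xi)=\{\phi\mid\xi\models_0\phi\}$. Let $S$ be the range of $\tp$, that is, the set of satisfiable types, and let $N=X\setminus S$. As $\omega^n$ is countable, the map $\tp$ is Borel, so $S$ is analytic.

A substitution $\sigma$ induces the continuous map $\sigma^*:X\to X$ given by $\sigma^*x=\{\phi\mid\sigma\phi\in x\}$. Let $\xi_\sigma$ be the model in which $p$ is true at $t$ iff $\xi\models_t\sigma p$. Then $\sigma^*\tp(\xi)=\tp(\xi_\sigma)$, and so $\sigma^*S\subseteq S$.

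\begin{definition}
An \emph{obstruction} is a compact subset of $N$, or equivalently a set $\|\Delta\|$ with $\Delta$ unsatisfiable. An obstruction $C$ \emph{absorbs} a set $A\subseteq X$ if $\sigma^*A\subseteq C$ for some $\sigma$. A family $\mathcal C$ of obstructions is a \emph{basis} if every nonempty obstruction has a nonempty relatively open subset that is absorbed by a member of $\mathcal C$. \hfill$\square$
\end{definition}

\begin{lemma}\label{basis}
$\rho(O)$ is the least cardinality of a basis.
\end{lemma}

\begin{proof}
Let $\mathcal R$ be strongly complete. We show that the obstructions $\|\Gamma\cup\{\lnot\phi\}\|$, for $\Gamma/\phi\in\mathcal R$, form a basis. Let $K$ be a nonempty obstruction and let $T=\bigcap K$. Since $\|T\|=K$, the theory $T$ is unsatisfiable, so $T\vdash_{\mathcal R}\bot$. However, $T$ contains the valid formulas, is closed under modus ponens, and does not contain $\bot$. Hence there are $\Gamma/\phi\in\mathcal R$ and $\sigma$ with $\sigma\Gamma\subseteq T$ and $\sigma\phi\notin T$. The set $K\cap\|\lnot\sigma\phi\|$ is nonempty, and $\sigma^*$ maps it into $\|\Gamma\cup\{\lnot\phi\}\|$.

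Conversely, let $\mathcal C$ be a basis. For each member choose a presentation $\|\Delta\|$, and take the rule
\begin{equation}\label{rule}
\{p_0\to\delta'\mid\delta\in\Delta\}\ /\ \lnot p_0,
\end{equation}
where $\delta'$ is obtained from $\delta$ by replacing each $p_a$ with $p_{a+1}$. Let $T'$ be the set of formulas derivable from $T$ with these rules. By compactness of $X$, a formula that belongs to every type in $\|T'\|$ belongs to $T'$.

Suppose that $T\models\phi$ and $\phi\notin T'$. Then $K=\|T'\cup\{\lnot\phi\}\|$ is a nonempty obstruction. Choose $\theta$, $\sigma$ and $\|\Delta\|\in\mathcal C$ such that $K\cap\|\theta\|$ is nonempty and is mapped by $\sigma^*$ into $\|\Delta\|$. Then $(\theta\land\lnot\phi)\to\sigma\delta$ belongs to $T'$ for all $\delta\in\Delta$. By \eqref{rule}, $\lnot(\theta\land\lnot\phi)\in T'$. This makes $K\cap\|\theta\|$ empty, a contradiction.
\end{proof}

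In particular, $\rho(O)=0$ iff $N$ is empty, which by Theorem \ref{compact} happens iff $O$ contains no until. Until Theorem \ref{main}, we assume that $O$ contains an until.

Let $\mathcal N$ be the Baire space of all functions $\omega\to\omega$, and let $\mathcal K(X)$ be the space of compact subsets of $X$ with the Vietoris topology.

\begin{lemma}\label{param}
There are continuous maps $K_\alpha:\mathcal N\to\mathcal K(X)$, $\alpha<\omega_1$, whose values, taken together, are exactly the obstructions.
\end{lemma}

\begin{proof}
The set of those $K\in\mathcal K(X)$ that meet $S$ is a projection of the analytic set $\{(K,x)\mid x\in K\cap S\}$. So the set of obstructions is coanalytic. In a Polish space, every coanalytic set is a union of $\aleph_1$ Borel sets, and every nonempty Borel set is a continuous image of $\mathcal N$ \cite{Kec95}.
\end{proof}

\begin{theorem}\label{atmostd}
$\rho(O)\leqslant\mathfrak d$.
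\end{theorem}

\begin{proof}
For $g\in\mathcal N$, the set $\bigcup_{f\leqslant g}K_\alpha(f)$ is the union of a compact family of compact sets, so it is an obstruction. Let $g$ range over a dominating family of size $\mathfrak d$. We obtain at most $\aleph_1\cdot\mathfrak d=\mathfrak d$ obstructions, and every obstruction is included in one of them.
\end{proof}

\subsection{Languages without gaps}

In this subsection $O$ has no gap. Let $P$ be the set of finite sums, including $0$, of ordinals $\omega^i$ with $[\omega^i]\in O$. It is closed under addition and contains all ordinals below $\omega^d$. If $t\in P$ has the Cantor normal form $\omega^{i_1}+\dots+\omega^{i_k}$, write $[t]$ for $[\omega^{i_1}]\cdots[\omega^{i_k}]$. For a type $x$, the set $x_t=\{\phi\mid[t]\phi\in x\}$ is a type, and $(x_t)_s=x_{t+s}$.

For $\mathtt U_j\in O$ and $i<j$, consider the following theories in two variables $p,q$:
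\begin{align*}
\Delta_{j,i}&=\{[s](p\land\lnot q)\mid s<\omega^i\}\cup\{\lnot((p\U_jq)\leftrightarrow[\omega^i](p\U_jq))\},\\
\Delta_{j,j}&=\{[s](p\land\lnot q)\mid s<\omega^j\}\cup\{p\U_jq\}.
\end{align*}
We call these finitely many theories \emph{defects}. They are unsatisfiable; for the first kind, note that $\omega^i+\omega^j=\omega^j$.

\begin{lemma}\label{truth}
If $x\in N$, then $x_t$ includes an instance of a defect for some $t\in P$.
\end{lemma}

\begin{proof}
Suppose that no $x_t$ does. Take a model $\xi$ such that, for $t\in P$, we have $\xi(t,p)=1$ iff $p\in x_t$. We prove by induction on $\phi$ that, for all $t\in P$, $\xi\models_t\phi$ iff $\phi\in x_t$. This gives $x\in S$. The cases of variables, Boolean connectives and jumps are immediate.

Consider $\phi\U_j\psi$, and note that $[t,t+\omega^j)\subseteq P$. If $\phi\land\lnot\psi$ holds throughout this interval, then $\phi\U_j\psi$ is false at $t$. It is also absent from $x_t$, since otherwise the induction hypothesis would give an instance of $\Delta_{j,j}$ in $x_t$.

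In the remaining case, let $s$ be the first point of the interval at which $\phi\land\lnot\psi$ fails. We can pass from $t$ to $s$ in finitely many steps $r\mapsto r+\omega^i$ with $i<j$. At each step, $\phi\U_j\psi$ belongs to $x_r$ iff it belongs to $x_{r+\omega^i}$, because $x_r$ includes no instance of $\Delta_{j,i}$. Furthermore, the formula $\lnot(\phi\land\lnot\psi)\to((\phi\U_j\psi)\leftrightarrow\psi)$ is valid. Therefore
$$
\phi\U_j\psi\in x_t\ \Leftrightarrow\ \psi\in x_s\ \Leftrightarrow\ \xi\models_s\psi\ \Leftrightarrow\ \xi\models_t\phi\U_j\psi.\qedhere
$$
\end{proof}

This suggests one rule for each position of a defect. The next lemma removes the dependence on the position: the first position of a defect is already identified by finitely many of its formulas, so an until can find it.

\begin{lemma}\label{transfer}
Let $i<d$, let $\Delta$ be an unsatisfiable theory in finitely many variables, and let $v$ be a new variable. Then the theory
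$$
\Delta^{(i)}=\{(\lnot[\omega^i]v)\U_d[\omega^i](v\land\delta)\mid\delta\in\Delta\}
$$
is unsatisfiable. If $x$ is a type and $x_{\omega^ik}$ includes an instance of $\Delta$ for some $k\in\omega$, then $x$ includes an instance of $\Delta$ or of $\Delta^{(i)}$.
\end{lemma}

\begin{proof}
If $\Delta^{(i)}$ held at $0$, the witness of each of its formulas would be the first instant $s$ satisfying $[\omega^i]v$. Then $\Delta$ would hold at $s+\omega^i$.

For the second claim, fix the instance $\sigma\Delta$ and take the least $k$ with $\sigma\Delta\subseteq x_{\omega^ik}$. We may assume that $k>0$. There is a finite conjunction $\chi$ of members of $\sigma\Delta$ that belongs to no $x_{\omega^il}$ with $l<k$. For each $\delta\in\Delta$, the implication
$$
\Bigl(\bigwedge_{l<k}[\omega^i]^l\lnot\chi\ \land\ [\omega^i]^k(\chi\land\sigma\delta)\Bigr)\to\bigl((\lnot[\omega^i]\chi)\U_d[\omega^i](\chi\land\sigma\delta)\bigr)
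$$
is valid, with $\omega^i(k-1)$ as the witness at $0$. Its antecedent belongs to $x$. So $x$ includes the instance of $\Delta^{(i)}$ that agrees with $\sigma$ on the variables of $\Delta$ and replaces $v$ by $\chi$.
\end{proof}

\begin{theorem}\label{countable}
If $O$ has no gap, then $\rho(O)\leqslant\aleph_0$. If it also has no long jump, then one rule in finitely many variables is strongly complete.
\end{theorem}

\begin{proof}
A theory in finitely many variables has only countably many instances. So, by Lemma \ref{truth}, $N$ is covered by countably many closed sets, each absorbed by an obstruction $\|\{[t]\delta\mid\delta\in\Delta\}\|$ with $t\in P$ and $\Delta$ a defect. By the Baire category theorem, applied in any nonempty obstruction, these obstructions form a basis.

Without long jumps, each $t\in P$ has the form $\omega^{d-1}k_{d-1}+\dots+\omega k_1+k_0$. Let $\mathcal D_0$ be the set of defects, and let $\mathcal D_{i+1}=\mathcal D_i\cup\{\Delta^{(i)}\mid\Delta\in\mathcal D_i\}$. Apply Lemma \ref{transfer} for $i=0,\dots,d-1$, removing the summands of $t$ from the right. It follows that every $x\in N$ includes an instance of a member of the finite set $\mathcal D_d$. As before, the single obstruction $\bigcup_{\Delta\in\mathcal D_d}\|\Delta\|$ forms a basis. It is presented by the disjunctions that contain one formula from each member of $\mathcal D_d$, so the rule \eqref{rule} has finitely many variables.
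\end{proof}

\subsection{Languages without long jumps}

In this subsection $O$ has no long jump, but it may have gaps. The operators then never lead out of the interval $[0,\omega^d)$, and we consider only instants in this interval.

We shall absorb all the sets $K_\alpha(f)$, $f\in\mathcal N$, into one obstruction. Their union will not do, because its closure may meet $S$ when some value $f(l)$ tends to infinity. We therefore record each value $f(l)$ by a formula that becomes contradictory in the limit. The difficulty is to satisfy that formula by one substitution throughout a whole obstruction.

\begin{lemma}\label{many}
For every obstruction $K$ and every $M\in\omega$ there is a finite set $H$ of pairwise exclusive formulas such that each $x\in K$ contains $\F\chi$ for more than $M$ formulas $\chi\in H$.
\end{lemma}

\begin{proof}
Fix $x\in K$, and put $\phi\sim\psi$ iff $\G(\phi\leftrightarrow\psi)\in x$. As there are no long jumps, $\sim$ is a congruence for all connectives. We claim that it has infinitely many classes.

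Otherwise, choose a representative of each class, and let $\bar\phi$ be the representative of the class of $\phi$. Consider the representatives that belong to $x$, together with all formulas $\G(\theta\leftrightarrow\bar\theta)$, where $\theta$ is one connective applied to representatives. These form a finite subset of $x$, which holds at $0$ in some model $\xi$. Let $\sigma p=\bar p$. By induction on $\phi$ we get $\xi\models_0\G(\sigma\phi\leftrightarrow\bar\phi)$. If $\phi\in x$, then $\bar\phi\in x$, and so $\xi\models_0\sigma\phi$. Thus $\xi_\sigma\models_0x$, contrary to $x\in N$.

The quotient is therefore an infinite Boolean algebra, and has $M+1$ disjoint nonzero elements. So there are pairwise exclusive formulas $\chi_0,\dots,\chi_M$ with $\bigwedge_k\F\chi_k\in x$. By compactness, finitely many such lists serve all $x\in K$. Let $H$ consist of the conjunctions that contain each formula of these lists either plain or negated.
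\end{proof}

Take distinct variables $q_k$, $q^j_k$ and $v_j$, for $j,k\in\omega$, and put
\begin{align*}
E^j_m&=\lnot v_j\U_d\bigl(v_j\land D_m(q^j_0,\dots,q^j_m)\bigr),\\
\kappa_m&=D_m(q_0,\dots,q_m)\lor\bigvee_{j<m}\bigl(D_j(q_0,\dots,q_j)\land E^j_m\bigr).
\end{align*}

\begin{lemma}[Clock]\label{clock}
The formulas $\kappa_m$ have the following properties:
\begin{enumerate}
\item[(a)] each implication $\kappa_{m+1}\to\kappa_m$ is valid, and $\{\kappa_m\mid m\in\omega\}$ is unsatisfiable;
\item[(b)] for every obstruction $K$ and every $m$ there is a substitution $\tau$ with $K\subseteq\|\tau\kappa_m\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The implications hold because $D_{m+1}$ implies $D_m$. In any model there is $j_0$ such that $D_j(q_0,\dots,q_j)$ fails at $0$ for all $j\geqslant j_0$. The formula $E^j_m$ says that $v_j$ occurs and that $D_m(q^j_0,\dots,q^j_m)$ holds at its first occurrence. For fixed $j$ this fails for all large $m$. Only the indices $j<j_0$ matter, so $\kappa_m$ fails for all large $m$.

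(b) Take $H$ from Lemma \ref{many} with $M=m^2$. We define finite sets of formulas $\Phi_0\subseteq\dots\subseteq\Phi_m$, starting with $\Phi_0=\emptyset$. Given $\Phi_j$, we use the following terms:
\begin{itemize}
\item a \emph{$j$-cell} is a conjunction containing exactly one of $\F\phi$ and $\lnot\F\phi$ for each $\phi\in\Phi_j$;
\item a \emph{$j$-candidate} is a tuple $c=(\iota^c,\psi^c_0,\dots,\psi^c_m)$, where $\iota^c$ is a $j$-cell and each $\psi^c_k$ has the form $\iota^c\land\chi$ with $\chi\in H$.
\end{itemize}
Put $\delta_c=\iota^c\land D_m(\psi^c_0,\dots,\psi^c_m)$. The set $\Phi_{j+1}$ is obtained by adding to $\Phi_j$ the formulas $\delta_c$ for all $j$-candidates $c$.

Order the finitely many $j$-candidates. Let $\gamma_c$ be the Boolean combination saying that $c$ is the first of them for which $\iota^c\land\F\delta_c$ holds. For $j<m$ and $k\leqslant m$ put
$$
\tau q^j_k=\bigvee_{c}(\gamma_c\land\psi^c_k),\qquad \tau v_j=D_m(\tau q^j_0,\dots,\tau q^j_m),
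$$
where $c$ ranges over the $j$-candidates. Let $\tau q_k$ say that $\F\iota$ holds for at most $k+1$ of the $m$-cells $\iota$.

It suffices to show that $\tau\kappa_m$ holds at $0$ in every model in which more than $m^2$ members of $H$ occur. Indeed, this assertion is the validity of an implication whose antecedent belongs to every $x\in K$.

Fix such a model. Each formula $\F\phi$ defines an initial segment of $[0,\omega^d)$. Hence the nonempty truth sets of the $j$-cells form a finite partition $\Pi_j$ into intervals, and $\Pi_{j+1}$ refines $\Pi_j$. For $k<|\Pi_m|$, the formula $\tau q_k$ first holds at the beginning of the $(k+1)$-th interval of $\Pi_m$ from the right. Consequently,
\begin{equation}\label{mono}
D_j(\tau q_0,\dots,\tau q_j)\text{ holds at $0$ whenever }j<|\Pi_m|.
\end{equation}
If $|\Pi_m|>m$, we are done.

Otherwise there is a least $j<m$ with $\Pi_j=\Pi_{j+1}$. By minimality, $j<|\Pi_j|\leqslant|\Pi_m|\leqslant m$. In view of \eqref{mono}, it remains to verify $\tau E^j_m$. By the choice of $\tau v_j$, this only requires that $\tau v_j$ hold somewhere.

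At least $m+1$ members of $H$ occur in some interval $I\in\Pi_j$. Listing $m+1$ of them in decreasing order of their first occurrences in $I$, we obtain a $j$-candidate $c'$ such that $\delta_{c'}$ holds at $\min I$. Since $I\in\Pi_{j+1}$, the formula $\iota^c\land\F\delta_c$ is constant on $I$ for every $j$-candidate $c$. So one formula $\gamma_c$ holds throughout $I$, and $I$ is the truth set of $\iota^c$.

For this $c$, the formula $\delta_c$ holds at some $t\in I$. The first occurrences of $\psi^c_0,\dots,\psi^c_m$ from $t$ onwards lie in $I$ and are strictly decreasing. On the interval $I$, each $\tau q^j_k$ agrees with $\psi^c_k$. Hence $\tau v_j$ holds at $t$.
\end{proof}

\begin{theorem}\label{aleph1}
If $O$ has no long jump, then $\rho(O)\leqslant\aleph_1$.
\end{theorem}

\begin{proof}
Partition $Var$ into infinite sets $V,V_0,V_1,\dots$. Let $\pi$ be a substitution that maps $Var$ bijectively onto $V$, and let $(\kappa^l_m)_{m\in\omega}$ be a copy of $(\kappa_m)_{m\in\omega}$ in the variables $V_l$. For $\alpha<\omega_1$, let $C_\alpha$ be the closure of the set of types $x$ for which there is $f\in\mathcal N$ with
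\begin{equation}\label{witness}
\pi^*x\in K_\alpha(f)\quad\text{and}\quad\kappa^l_{f(l)}\in x\ \text{ for all }l.
\end{equation}

We claim that $C_\alpha$ is an obstruction. Suppose that $x\in S$ is the limit of types $x^k$ that satisfy \eqref{witness} with functions $f_k$. By Lemma \ref{clock}(a), for each $l$ there is $m$ with $\lnot\kappa^l_m\in x$. For all large $k$ we then have $\lnot\kappa^l_m\in x^k$, and hence $f_k(l)<m$. So the sequence $(f_k)$ is pointwise bounded, and a subsequence converges to some $f$. By continuity, $\pi^*x\in K_\alpha(f)\subseteq N$. This contradicts $\pi^*S\subseteq S$.

Now let $K=K_\alpha(f)$ be any obstruction. Let $\sigma$ be the inverse of $\pi$ on $V$. Using Lemma \ref{clock}(b), define $\sigma$ on each $V_l$ so that $K\subseteq\|\sigma\kappa^l_{f(l)}\|$. For $x\in K$ we have $\pi^*\sigma^*x=x$, so $\sigma^*x$ satisfies \eqref{witness}. Thus $C_\alpha$ absorbs $K$, and $\{C_\alpha\mid\alpha<\omega_1\}$ is a basis.
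\end{proof}

\subsection{The original calculus}\label{original}

Let $n=2$, let $O$ contain all four operators, and let $\mathtt f$ and $\mathtt g$ be the operators ``eventually'' and ``always'' defined from $\mathtt u$. For formulas $\phi,\psi$ put
$$
\mu_m=\bigwedge_{k<m}[1]^k(\phi\land\lnot\psi)\land[1]^m\psi,\qquad
\lambda_m=\bigwedge_{k<m}[\omega]^k\mathtt g(\phi\land\lnot\psi)\land[\omega]^m(\phi\lu\psi).
$$
Up to valid equivalence of premises, the infinitary rules in the arXiv version of \cite{MODP} are the following:
\begin{itemize}
\item[R3] from $\{\theta\to\lnot\mu_m\mid m\in\omega\}$ infer $\theta\to\lnot(\phi\lu\psi)$;
\item[R4] from $\{\theta\to\lnot\lambda_m\mid m\in\omega\}$ infer $\theta\to\lnot(\phi\U\psi)$.
\end{itemize}

\begin{theorem}
The unsatisfiable theory $T=\{[\omega]\mathtt fp_0\}\cup\{[\omega][1]^m\lnot p_0\mid m\in\omega\}$ is consistent under R3 and R4, even with all valid formulas as axioms.
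\end{theorem}

\begin{proof}
In the model $\xi_l$, let $p_0$ be true only at $\omega+l$, and let the other variables be false everywhere. Let $x$ be a cluster point of the sequence $\tp(\xi_l)$. Then $T\subseteq x$.

Comparing tails, we see that in each $\xi_l$ every formula is constant on $[0,\omega)$ and on $[\omega\cdot2,\omega^2)$. Hence $(\phi\lu\psi)\to\mu_0$ and $(\phi\U\psi)\to\lambda_0\lor\lambda_1\lor\lambda_2$ hold at $0$ for all $\phi$ and $\psi$. These formulas belong to $x$, so the type $x$ is closed under R3 and R4. It therefore contains everything derivable from $T$, and it does not contain $\bot$.
\end{proof}

The step that fails in the original argument is the use of its Lemma 3.3 under the prefix $[\omega]^k[1]^l$, in the proof of its Lemma 3.6.

\section{Lower bounds}

Let $e$ be the highest level of an operator in $O$. If $O$ has a long jump, then $[\omega^e]\in O$, and the \emph{segments} are the intervals $I_k=[\omega^ek,\omega^e(k+1))$, $k\in\omega$. Otherwise $e=d$, and the only segment is $I_0=[0,\omega^d)$. No operator other than $[\omega^e]$ leads out of a segment. So the truth of a formula at $0$ depends on only finitely many segments.

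We fix a level $i<d$ for the whole section. If $O$ has a gap, we choose it so that $[\omega^i]\notin O$. Otherwise we put $i=0$.

\subsection{Gaps}

In this subsection $O$ has a gap. Choose, for each segment $I_k$, a partial injection $h_k$ from $\omega$ to $\omega\setminus\{0\}$. The associated \emph{staircase} is the model in which $p_a$ is true exactly on the intervals
$$
[\omega^ek+\omega^ih_k(a),\ \omega^e(k+1)),\qquad\text{for those $k$ with }a\in\operatorname{dom}h_k.
$$
Its \emph{$k$-th order} is the linear order on $\operatorname{dom}h_k$ obtained by comparing the values of $h_k$.

\begin{lemma}\label{stutter}
If the variables of $\phi$ are among $p_0,\dots,p_{M-1}$, then the truth of $\phi$ at $0$ in a staircase depends only on the restrictions of its orders to $\{0,\dots,M-1\}$.
\end{lemma}

\begin{proof}
The points $\omega^ek+\omega^ih_k(a)$ with $a<M$ cut $I_k$ into finitely many nonempty intervals, which we call steps. Each step is a union of $i$-blocks, and all the cuts lie in the first $(i+1)$-block of $I_k$. In two staircases with the same restricted orders, the steps correspond to each other. We show by induction that every formula in $p_0,\dots,p_{M-1}$ is constant on each step, with equal values on corresponding steps. This is clear for variables and Boolean connectives. The other cases follow from these observations:
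\begin{itemize}
\item jumps of level below $i$, and untils of level at most $i$, do not leave the current step;
\item a jump of level strictly between $i$ and $e$ leads into the last step of the current segment, and $[\omega^e]$ leads into the first step of the next segment;
\item the range of an until of level above $i$ meets exactly the current step and all later steps of the segment. The until holds iff its second argument holds on one of these steps and its first argument holds on all of them that come earlier.
\end{itemize}
The only remaining operator, $[\omega^i]$, is not in $O$.
\end{proof}

Let $\vec\prec=(\prec_k)$ assign to each segment an arbitrary linear order on a subset of $\omega$. We define a type $x(\vec\prec)$ as follows. Given $\phi$, take $M$ greater than the indices of its variables, and take a staircase whose orders have the same restrictions to $\{0,\dots,M-1\}$ as $\vec\prec$. Put $\phi$ into $x(\vec\prec)$ iff it holds at $0$ in that staircase. By Lemma \ref{stutter}, this does not depend on the choices and does give a type. It has the following properties:
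\begin{enumerate}
\item[(S1)] whether $\phi\in x(\vec\prec)$ depends only on the restrictions of finitely many $\prec_k$ to a finite set;
\item[(S2)] if each $\prec_k$ is finite or of order type $\omega$, then $x(\vec\prec)\in S$, since it is the type of a staircase;
\item[(S3)] if some $\prec_k$ has an infinite descending chain $a_0,a_1,\dots$, then $x(\vec\prec)\in N$, since it contains $[\omega^e]^kD_m(p_{a_0},\dots,p_{a_m})$ for all $m$.
\end{enumerate}

Call an infinite word over $\{0,1,\#\}$ \emph{good} if it contains finitely many letters $\#$ and infinitely many letters $1$.

\begin{lemma}\label{words}
There is a continuous map $y:\{0,1,\#\}^\omega\to X$ such that $y(z)\in S$ iff $z$ is good.
\end{lemma}

\begin{proof}
We build a linear order $\prec_z$ on $\omega$, starting with the element $0$. Once $0,\dots,a$ are ordered, insert $a+1$ at the bottom if $z(a)=\#$, at the top if $z(a)=1$, and immediately below $a$ if $z(a)=0$.

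If $z$ is not good, then it has infinitely many letters $\#$ or is eventually $0$. In both cases $\prec_z$ has an infinite descending chain. If $z$ is good, there are infinitely many $a$ such that $z(a)=1$ and no $\#$ follows. For each of them, $\{0,\dots,a\}$ is an initial segment of $\prec_z$, so $\prec_z$ has order type $\omega$.

Let $y(z)=x(\vec\prec)$, where $\prec_0$ is $\prec_z$ and any other orders are empty. Now apply (S1)--(S3).
\end{proof}

\begin{theorem}\label{uncountable}
If $O$ has a gap, then $\rho(O)\geqslant\aleph_1$.
\end{theorem}

\begin{proof}
Let $W$ be the set of nonempty trees $\mathcal T\subseteq\{0,1\}^{<\omega}$ that have no infinite branch with infinitely many letters $1$. The set of well-founded trees on $\omega$ is not analytic \cite[Section 27]{Kec95}. Coding $(k_0,\dots,k_m)$ by $0^{k_0}1\cdots0^{k_m}1$ gives a Borel reduction of that set to $W$. So $W$ is not analytic.

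For a nonempty tree $\mathcal T$, let $Z_{\mathcal T}$ consist of all $z\in\{0,1,\#\}^\omega$ with the following property: every finite word over $\{0,1\}$ that occurs at the beginning of $z$, or immediately after a letter $\#$, belongs to $\mathcal T$. This set is compact and contains $\#^\omega$. If $w$ is a finite prefix of a member of $Z_{\mathcal T}$, then $w\#^\omega\in Z_{\mathcal T}$, and also $w\#b\in Z_{\mathcal T}$ for every infinite branch $b$ of $\mathcal T$.

Suppose that $\mathcal C$ is a countable basis. We claim that $\mathcal T\in W$ iff there are $C\in\mathcal C$, a substitution $\sigma$ and a finite word $w$ such that
\begin{enumerate}
\item[(i)] $w\#^\omega\in Z_{\mathcal T}$;
\item[(ii)] $\sigma^*y(w'\#^\omega)\in C$ for every finite $w'$ extending $w$ with $w'\#^\omega\in Z_{\mathcal T}$.
\end{enumerate}

If $\mathcal T\in W$, then $Z_{\mathcal T}$ has no good member, so $y(Z_{\mathcal T})$ is a nonempty obstruction. Some $C\in\mathcal C$ absorbs a nonempty relatively open subset of it. The preimage of this subset is open in $Z_{\mathcal T}$, which gives (i) and (ii).

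Conversely, assume (i) and (ii), and suppose that $b$ is a branch of $\mathcal T$ with infinitely many letters $1$. The good word $w\#b$ is a limit of words $w'\#^\omega$ as in (ii). Hence $\sigma^*y(w\#b)\in C\cap S$, which is impossible. This proves the claim.

Substitutions form a Polish space, namely a countable power of the countable discrete set of formulas. For fixed $x$ and $C$, the set $\{\sigma\mid\sigma^*x\in C\}$ is closed. So, for fixed $C$ and $w$, conditions (i) and (ii) define a Borel set of pairs $(\mathcal T,\sigma)$. By the claim, $W$ is a countable union of projections of Borel sets. Thus $W$ is analytic, a contradiction.
\end{proof}

\subsection{Long jumps}

In this subsection $O$ has a long jump. The bounds rest on the fact that a substitution cannot create changes in an interval where nothing changes.

Given $c\in\omega$, cut each segment into $c+1$ \emph{pieces}: its first $c$ $i$-blocks, and the remainder. Let $\mathcal M_{c,m}$ be the set of models in which every variable is constant on each piece of $I_0,\dots,I_{m-1}$. Let $Q_{c,m}$ be the closure of $\tp(\mathcal M_{c,m})$. These sets decrease as $m$ grows.

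In a model from $\mathcal M_{c,m}$, two points $t,t'$ of one of these pieces have the same tail. Indeed, the piece is a final part of an $l$-block, with $l=i$ or $l=e$. For $s<\omega^l$ both $t+s$ and $t'+s$ lie in the piece, and for $s\geqslant\omega^l$ they are equal. So every formula is constant on these pieces. It follows that $\mathcal M_{c,m}$ is closed under $\xi\mapsto\xi_\sigma$, and hence
\begin{equation}\label{invariant}
\sigma^*Q_{c,m}\subseteq Q_{c,m}\quad\text{for every substitution }\sigma.
\end{equation}

\begin{lemma}\label{delay}
For every obstruction $C$ and every $c$ there is $m$ such that no set absorbed by $C$ meets $Q_{c,m}$.
\end{lemma}

\begin{proof}
By \eqref{invariant}, it suffices to find $m$ with $C\cap Q_{c,m}=\emptyset$. By compactness, it is then enough to prove that $\bigcap_mQ_{c,m}\subseteq S$.

Let $x$ belong to the intersection. Choose $\xi_m\in\mathcal M_{c,m}$ such that $\tp(\xi_m)$ converges to $x$. Passing to a subsequence, we may assume that the models $\xi_m$ converge pointwise to a model $\xi$. This model belongs to every $\mathcal M_{c,m}$.

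We show by induction on $\phi$ that, for each instant $t$ in a segment, $\phi$ has the same value at $t$ in $\xi_m$ as in $\xi$ for all large $m$. Only the case of an until needs comment. If $t\in I_k$, then in all models from $\mathcal M_{c,k+1}$ the value of the until at $t$ is one and the same function of the values of its arguments on the $c+1$ pieces of $I_k$. So it suffices to apply the induction hypothesis at one point of each piece. We conclude that $x=\tp(\xi)$.
\end{proof}

\begin{theorem}\label{infinite}
If $O$ has a long jump, then $\rho(O)\geqslant\aleph_0$.
\end{theorem}

\begin{proof}
Given finitely many obstructions, choose one $m$ that satisfies Lemma \ref{delay} for all of them, with $c=0$. Every finite subset of the unsatisfiable theory $\{[\omega^e]^mD_l(p_0,\dots,p_l)\mid l\in\omega\}$ holds at $0$ in a model whose variables are all false before $I_m$. By compactness, the theory is included in some $x\in Q_{0,m}$. None of the given obstructions absorbs the obstruction $\{x\}$.
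\end{proof}

If there is also a gap, the place of the contradiction can be made to depend on the first segment through an arbitrarily fast growing function. A basis has to dominate all these functions.

\begin{theorem}\label{atleastd}
If $O$ has a gap and a long jump, then $\rho(O)\geqslant\mathfrak d$.
\end{theorem}

\begin{proof}
Enumerate the finite subsets of $\omega$ without repetition as $B_0,B_1,\dots$. For $A\subseteq\omega$ put
$$
J_l(A)=\{a\in\omega\mid A\text{ and }B_l\text{ have the same elements below }a\}.
$$
The map $J_l$ is continuous on the Cantor space $\mathcal P(\omega)$, and $J_l(A)$ is infinite iff $A=B_l$. Let $c_l$ be the largest of the finite numbers $|B_l|,|J_0(B_l)|,\dots,|J_{l-1}(B_l)|$.

Let $f\in\mathcal N$ be strictly increasing with $f(0)>0$. Put $y_f(A)=x(\vec\prec)$, where
\begin{itemize}
\item $\prec_0$ is the reverse of the natural order on $A$;
\item $\prec_{f(l)}$ is the reverse of the natural order on $J_l(A)$, for each $l$;
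\item all other orders are empty.
\end{itemize}
By (S1), $y_f$ is continuous. For every $A$, either $A$ or some $J_l(A)$ is infinite. So, by (S3), the range of $y_f$ is an obstruction.

When $A=B_l$, each order $\prec_k$ with $k<f(l)$ has at most $c_l$ elements. Every finite subset of $y_f(B_l)$ therefore holds in a staircase in which the values of $h_k$ are at most $c_l$ for all $k<f(l)$. Hence
\begin{equation}\label{late}
y_f(B_l)\in Q_{c_l,f(l)}.
\end{equation}
Note that $c_l$ does not depend on $f$.

Now let $\mathcal C$ be a basis. For $C\in\mathcal C$, let $g_C(l)$ be a number $m$ given by Lemma \ref{delay} for $C$ and $c_l$. Every nonempty basic open set $V\subseteq\mathcal P(\omega)$ contains infinitely many finite sets. So we may put $g_{C,V}(k)=g_C(l)$, where $l\geqslant k$ is least with $B_l\in V$.

Given $f$ as above, there are $C\in\mathcal C$ and a nonempty basic open set $V$ such that $C$ absorbs $y_f(V)$. If $B_l\in V$, then $y_f(B_l)\notin Q_{c_l,g_C(l)}$, and so $f(l)<g_C(l)$ by \eqref{late}. As $f$ is increasing, $f(k)<g_{C,V}(k)$ for all $k$.

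Every member of $\mathcal N$ lies below such a function $f$. Thus the functions $g_{C,V}$ form a dominating family, and $\mathfrak d\leqslant|\mathcal C|\cdot\aleph_0$. Since $\mathfrak d$ is uncountable, $\mathfrak d\leqslant|\mathcal C|$.
\end{proof}

\subsection{Classification}

\begin{theorem}\label{main}
Let $n\geqslant1$, and let $O$ be a set of jumps and untils over $\omega^n$. If $O$ contains no until, then $\rho(O)=0$. Otherwise,
$$
\rho(O)=\begin{cases}
1&\text{if $O$ has no gap and no long jump},\\
\aleph_0&\text{if $O$ has a long jump but no gap},\\
\aleph_1&\text{if $O$ has a gap but no long jump},\\
\mathfrak d&\text{if $O$ has a gap and a long jump}.
\end{cases}
$$
\end{theorem}

\begin{proof}
By Theorem \ref{compact} and Lemma \ref{basis}, $\rho(O)=0$ iff $O$ contains no until. The first line then follows from Theorem \ref{countable}, the second from Theorems \ref{countable} and \ref{infinite}, the third from Theorems \ref{aleph1} and \ref{uncountable}, and the fourth from Theorems \ref{atmostd} and \ref{atleastd}.
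\end{proof}

\begin{corollary}
If ZFC is consistent, then it neither proves nor refutes that $L([\omega],\mathtt u)$ over $\omega^2$ has a strongly complete set of at most $\aleph_1$ rules.
\end{corollary}

\begin{proof}
By Theorem \ref{main}, the statement is equivalent to $\mathfrak d=\aleph_1$. This holds under the continuum hypothesis and fails after adding $\aleph_2$ Cohen reals \cite{Bla10}.
\end{proof}

\section{Conclusion}

We have determined the number of rule schemata needed for strong completeness for every choice of jumps and untils over $\omega^n$. In the presence of an until, finitely many rules suffice exactly when the jumps name the same instants that the untils see. This covers the language of \cite{MODP} and the extensions to $\omega^n$ proposed there. Removing operators can raise the number to $\aleph_0$, $\aleph_1$ or $\mathfrak d$, although validity stays decidable.

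Our two uncountable lower bounds use theories with infinitely many variables. We leave open the corresponding classification when completeness is required only for theories in finitely many variables.

\end{document}
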